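# The Halting Problem for the Deflation-Inflation Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The deflation-inflation method of Gurvits and Yianilos fits a normal density to prescribed marginals on linear subspaces, one subspace at a time. We ask when it reaches its limit exactly, in finitely many steps. For spanning subspaces and almost all feasible marginals, the answer is a tree condition on the subspaces together with a linear condition on the inverse of the starting matrix. For individual rational instances no effective criterion exists. With two subspaces the method stops within two effective steps or never. With three, it is undecidable whether the greedy form stops, and also whether some order of steps stops. The greedy problem is undecidable for a fixed family of planes as well, and so is finite termination of matching pursuit. For the cyclic form, with any number of subspaces allowed, stopping is equivalent to the zero problem for polynomial recurrences, which contains Skolem's problem.

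*Keywords:* Iterative proportional fitting, maximum determinant completion, finite termination, greedy projection, matching pursuit, undecidability, Skolem problem.

## 1 Introduction

Projection methods usually approach their limit without reaching it. The *deflation-inflation* method of Gurvits and Yianilos [13] is such a method for positive definite matrices. Given subspaces $X_1,\dots,X_m\subset\mathbb R^n$ and a positive definite form $Q_i$ on each, it seeks $P\succ0$ whose restriction to each $X_i$ is $Q_i$. Each step imposes one constraint by Kullback-Leibler (KL) projection, and the constraints are visited cyclically or greedily. For band matrix completion, [13] shows that one pass gives the exact answer. This paper asks which other instances stop.

For coordinate subspaces the method is the Gaussian iterative proportional fitting of Speed and Kiiveri [23]. That a suitable single pass suffices for decomposable models goes back, in the discrete case, to Haberman [14]. Coons, Langer and Ruddy [6] extend his sufficient condition. Cohen and Nathanson [4] show that Sinkhorn balancing stops within two steps if it stops at all. Rates for general fitting procedures are studied in [8].

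In the Euclidean setting, finite termination of the relaxation method of Agmon, Motzkin and Schoenberg [1, 19] has long been studied; see Goffin [11]. Matching pursuit [16] is known to exhibit chaos [7]. We know of no earlier undecidability result for the termination of these methods. The closest concern vanishing products of matrices [22] and of quantum measurement operators [10].

We first show that trees of subspaces account for all *generic* stopping (theorem 1). This uses a theorem of Blekherman, Sinn and Velasco [2]. Our main results concern individual instances with rational entries.

- The greedy form simulates arbitrary programs. Its stopping problem is undecidable for fixed constraints on three coordinate subspaces (theorem 2), and for fixed constraints on finitely many planes (theorem 3).
- With three coordinate subspaces it is undecidable whether some order of steps stops (theorem 4). Here and in theorem 2, three is the least possible number.
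- With enough subspaces, one cycle evaluates any given polynomial map fixing the origin, up to a positive scalar. This makes cyclic stopping equivalent to the zero problem for polynomial recurrences (theorem 5). We do not settle whether that problem is decidable.

## 2 The Basic Framework

We regard $P\succ0$ as the covariance of a zero-mean normal vector $x$, and call $\langle v,x\rangle$, $v\in X$, the *$X$-variables*. The data $(Q_i)$ are *feasible* if some $P\succ0$ satisfies every constraint.

The step for constraint $i$ retains the conditional law given the $X_i$-variables, and gives those variables covariance $Q_i$. It multiplies the density by a function of the $X_i$-variables. It therefore adds to $P^{-1}$ a symmetric matrix with range in $X_i$. We denote by $L$ the span of all such matrices, over all $i$. The step is a rational function of $(P,Q_i)$, homogeneous of degree one, whose denominators do not vanish on positive definite arguments [13, Eq. 4].

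A *schedule* is a sequence of steps. It *stops* if some iterate satisfies all the constraints, after which nothing changes. The *greedy* schedule always selects a constraint whose current marginal is farthest in KL distance from the prescribed one. In our constructions no ties occur before stopping. An instance is *rational* if its subspaces, forms and starting matrix $P_0$ are.

Two subspaces are easily dealt with. The following is the counterpart of the theorem of [4].

**Proposition 1** *If $m=2$ and a schedule stops, then at most two of its steps change the matrix.*

**proof:** Discard idle steps, so that the two subspaces $X,Y$ alternate. Suppose the densities are $p_0,\dots,p_T$ with $T\ge3$, and that the last step uses $X$. Write $p_{T-1}=fp_T$ and $p_{T-2}=fgp_T$. Here $f>0$ depends on the $X$-variables and $g>0$ on the $Y$-variables.

Take expectations under $p_T$. Since $p_{T-1}$ satisfies constraint $Y$ and $p_{T-2}$ satisfies constraint $X$, we have $E[f|Y]=1$ and $E[g|X]=1/f$. So
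$$E[1/f]=E[g]=E[fg]=1=E[f].$$
Equality holds in Cauchy-Schwarz, whence $f=1$ and the last step was idle. $\square$

Gaussian fitting acts linearly on means. One extra variable lets us use this familiar fact for zero-mean densities.

Fix an $N\times N$ matrix $K\succ0$, and give $\mathbb R^N$ the inner product $u^tKv$. Let $\pi_H$ denote orthogonal projection onto a subspace $H$. Let $P[\beta]$ be the covariance of $(z,x)$, where $x=\beta z+\xi$, with $z$ standard normal and $\xi$ independent of $z$ with covariance $K^{-1}$. The *constraint of $H$* concerns $z$ and the linear forms in $x$ that vanish on $H$. It requires these to have the same joint law as under $P[0]$.

**Proposition 2** *The step for the constraint of $H$ sends $P[\beta]$ to $P[\pi_H\beta]$. The KL distance between the current and prescribed marginals, in either order, is $\frac12\|\beta-\pi_H\beta\|^2$.*

**proof:** Given $z$, the components of $x$ in $H$ and $H^\perp$ are independent standard normal vectors shifted by $z\pi_H\beta$ and $z(\beta-\pi_H\beta)$. The constrained variables are $z$ and the second component. The step removes the second shift and retains the first. The KL distance is the expectation of $\frac12z^2\|\beta-\pi_H\beta\|^2$. $\square$

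So on this family the greedy schedule chooses the projection with the shortest image.

We will build $K$ from a path with nodes $0,1,2,\dots$, or from a cycle whose length is divisible by three. Each node $q$ carries a copy of $\mathbb R^k$ and a diagonal block $K_{qq}=D_q\succ0$. For adjacent nodes we set $K_{q'q}=\delta A_{q'q}$, where $A_{qq'}=A_{q'q}^t$. All other blocks vanish, and the rational number $\delta>0$ is small enough that $K\succ0$.

For $i=0,1,2$ let $H_i$ be the sum of the spaces at nodes $q\equiv i\pmod 3$. The three constraints of the $H_i$ are on coordinate subspaces. They all hold exactly when $\beta=0$.

Suppose $\beta$ is supported at one node $q$. Then one projection fixes it. The other two move it to $q'=q\pm1$ by
$$\beta\mapsto\delta D_{q'}^{-1}A_{q'q}\,\beta, \tag{1}$$
or send it to zero if that neighbor does not exist. A schedule is therefore a walk that carries a vector.

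## 3 The Generic Setting

In this section $X_1+\dots+X_m=\mathbb R^n$, so the positive definite matrices satisfying given constraints form a bounded set.

To minimize $C\bullet P$ approximately, [13] starts from $\epsilon C^{-1}$. The objective is constant on the feasible set exactly when $C\in L$. In every other case stopping is rare.

**Proposition 3** *Fix feasible data and $C\succ0$ with $C\notin L$. A given finite schedule stops from $\epsilon C^{-1}$ for only finitely many $\epsilon>0$.*

**proof:** For each real $t$ let $P(t)$ minimize $tC\bullet P-\log\det P$ subject to the constraints. It is the unique feasible $P\succ0$ with $P^{-1}\in tC+L$. It is real analytic in $t$ by the implicit function theorem. Comparing the objectives at two values of $t$ shows that $C\bullet P(t)$ is nonincreasing.

The output of the schedule from $(tC)^{-1}$ is rational in $t$. If it is feasible for infinitely many $t>0$, then it is feasible for all $t>0$, and so equals $P(t)$. By analyticity $P(t)$ is then rational on the whole real line.

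A bounded rational function has the same limit at $+\infty$ and $-\infty$, so the monotone function $C\bullet P(t)$ is constant. Optimality of $P(1)$ now gives $\det P(1)\ge\det P(0)$, whence $P(1)=P(0)$. The inverse of this matrix lies in both $L$ and $C+L$, a contradiction. $\square$

We say that the subspaces *form a tree* if the inclusion-maximal ones can be listed as $Y_1,\dots,Y_r$ so that, for each $j>1$,
$$Z_j\triangleq(Y_1+\dots+Y_{j-1})\cap Y_j$$
lies in some $Y_i$ with $i<j$.

We use the following extension of the chordal completion theorem of [12]: *if every quadratic form that is nonnegative on $\bigcup X_i$ agrees there with a positive semidefinite form, then the subspaces form a tree.* By [2] the hypothesis makes the corresponding projective variety 2-regular. By [9] its components are then linearly joined, which for subspaces is the tree condition.

**Theorem 1** *Fix spanning subspaces and $P_0\succ0$. If the subspaces form a tree and $P_0^{-1}\in L$, then the schedule $Y_1,\dots,Y_r$ stops for all feasible data. Otherwise, for almost all feasible data, no schedule stops.*

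**proof:** Assume both conditions, and put $V_j=Y_1+\dots+Y_j$. Every iterate has its inverse in $L$. Its density is thus a product of one function of the $Y_j$-variables for each $j$. Integrating out a complement of $Z_r$ in $Y_r$ leaves a function of the $Z_r$-variables, which an earlier factor absorbs. By downward induction the marginal on $V_j$ factors in the same way over $Y_1,\dots,Y_j$.

So the conditional law of the $V_{j-1}$-variables given the $Y_j$-variables depends only on the $Z_j$-variables. Step $j$ retains this conditional law. It also retains the law of the $Z_j$-variables, which by induction is already correct. Hence it disturbs no earlier constraint. The constraints on non-maximal subspaces follow by feasibility.

Conversely, let $\mathcal D$ be the linear space of tuples $(Q_i)$ obtained by restricting a symmetric matrix. The feasible data form an open subset of $\mathcal D$. Suppose stopping is possible on a subset of positive measure. There are countably many finite schedules, so one of them works on a set of positive measure.

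The output of this schedule is a rational function on $\mathcal D$. It is defined and positive definite whenever all $Q_i\succ0$, and it must then satisfy the constraints for all such data. Homogeneity and proposition 3 give $P_0^{-1}\in L$.

It also follows that every quadratic form that is positive definite on each $X_i$ agrees on $\bigcup X_i$ with a positive definite form. Boundedness lets us pass to the limit and obtain the semidefinite statement. So the subspaces form a tree. $\square$

## 4 Greedy Analysis

We now turn to individual instances. In the first construction the walk (1) takes a preferred edge whenever certain counters permit it. Computing with such priorities is the idea behind Conway's FRACTRAN [5]. The new difficulty is that $K$ is symmetric, so the two directions of an edge cannot be programmed separately.

**Theorem 2** *There are fixed feasible rational constraints on three coordinate subspaces for which it is undecidable, given a rational $P_0$, whether the greedy schedule stops.*

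**proof:** Fix a two-counter machine whose halting, as a function of the initial counters, is undecidable [17]. A non-halting state either increments a counter and jumps, or tests a counter. A test decrements and jumps if the counter is positive, and makes another jump otherwise. We may assume that no state jumps to itself.

*Rules.* Encode a configuration as a nonnegative integer vector $u$, consisting of the two counters and one indicator per state. Each transition adds a vector $a$ with entries in $\{-1,0,1\}$. We call $a$ a *rule*, and say it is *enabled* if $u+a\ge0$.

List the rules as $a_1,\dots,a_r$. For each test state use three consecutive entries: the decrement, the zero branch, and the decrement again. Now visit the list in the order $1,\dots,r,r,\dots,1,1,\dots$, applying each visited rule if it is enabled.

This simulates the machine. Until it halts, every sweep applies some rule. A zero branch is visited immediately after the corresponding decrement. So it is applied only if that decrement was disabled in the same configuration, that is, only if the counter is zero.

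*The walk.* Take a path whose edges, in order, are
$$h_0,\ s_0,\ e_1,\ s_1,\ e_2,\ \dots,\ e_r,\ s_r,\ h_1 .$$
The walker carries an integer vector $y$. Crossing an edge, in either direction, changes it as follows:

- $e_i$ adds $2a_i$;
- $s_i$ adds $-a_i-a_{i+1}$, where $a_0=a_{r+1}=0$;
- $h_0$ and $h_1$ subtract $2$ from the coordinate of the halting state.

A crossing is *legal* if afterwards every entry of $y$ is at least $-1$. Each interior node meets one $s$-edge and one other edge. The walker takes the other edge if that is legal, and the $s$-edge otherwise. It starts between $h_0$ and $s_0$ with $y=4u$.

Suppose it arrives at either end of $e_i$ with $y=4u-a_i$. It crosses legally, obtaining $4u+a_i$. Crossing back would give $4u+3a_i$, which is legal exactly when $a_i$ is enabled. In that case it crosses back and then forward again, obtaining $4(u+a_i)+a_i$. The rule is now disabled because the state has changed.

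In both cases the walker leaves by the far $s$-edge, legally, with $y=4u'-a_{i\pm1}$. Here $u'$ is the configuration after the visit. Beyond $s_0$ or $s_r$ it has $y=4u'$. It then crosses the $h$-edge if the machine has halted, and otherwise turns around legally. So the walker performs our sweeps, and reaches an end of the path if and only if the machine halts.

*The matrices.* Let $k=1+\dim y$ and $R=k^2$. Represent $y$ by
$$\phi(y)=(1,\ R^{-1-y_1},\ R^{-1-y_2},\ \dots)\in\mathbb Q^k .$$
Always $\|\phi(y)\|\ge1$. After a legal crossing $\|\phi(y)\|\le\sqrt k$, and after an illegal one $\|\phi(y)\|\ge R$.

Put $D_q=I$. To an edge that adds $\Delta$, assign the matrix $c\cdot\mathrm{diag}(1,R^{-\Delta_1},R^{-\Delta_2},\dots)$, where $c=k$ for $s$-edges and $c=1$ for the others. By (1) the edge sends $\phi(y)$ to $\delta c\,\phi(y+\Delta)$.

Since $\sqrt k<k$, a legal preferred edge gives a shorter image than the $s$-edge. Since $k\sqrt k<R$, a legal $s$-edge gives a shorter image than an illegal preferred edge. By proposition 2 the greedy schedule, started with $\beta=\phi(4u)$ at the walker's initial node, follows the walker.

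At an end of the path one projection gives zero, and the greedy schedule chooses it. Elsewhere the vector cannot vanish, since all edge matrices are invertible. $\square$

We remark that the edge matrices are diagonal, so after a permutation $K$ is tridiagonal. The target density is then a Gaussian Markov chain.

Theorem 2 uses a few large subspaces, and we next use many small ones. If $H$ is the hyperplane orthogonal to a vector $v$, called an *atom*, then the constraint of $H$ is on a plane. The greedy schedule selects the atom maximizing $|\langle\beta,v\rangle|/\|v\|$ and removes the component of $\beta$ along it. This is matching pursuit. We store a tape in the digits of two numbers, as in Moore [18].

**Theorem 3** *There are fixed feasible rational constraints on finitely many two-dimensional subspaces for which it is undecidable, given a rational $P_0$, whether the greedy schedule stops.*

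**proof:** Consider machines with two binary stacks, each resting on infinitely many zeros. A transition reads the top bit $b$ of the first stack and changes state. It also pops that stack, pushes a bit onto it, exchanges the stacks, or does nothing. These machines simulate Turing machines, so we may fix one whose halting is undecidable.

Insert two idle states in every transition. The state graph then has no loops or directed two-cycles, and transitions with the same endpoints perform the same operation.

Encode a stack $b_0b_1\cdots$ as $\sum b_iB^{-i}$, for a large integer $B$. Encode the two stacks as $(1,s,t)$. Then $|s-b|\le2/B$ and $0\le t\le2$. A pop is $s\mapsto B(s-b)$, and pushing $b'$ is $s\mapsto b'+s/B$. So every transition acts on $(1,s,t)$ by a rational matrix $M$.

Choose two rational orthogonal bases $f^b_1,f^b_2,f^b_3$ of $\mathbb R^3$, for $b=0,1$, with no two of the six vectors parallel. For small rational $\eta>0$ the vectors
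$$p_b=f_1^b+\eta f_2^b+\eta^2f_3^b$$
are linearly independent. Matching pursuit with these six atoms, started at $p_b$, selects $f^b_1,f^b_2,f^b_3$ in turn, each as the unique maximizer. This is because the successive residuals are nearly parallel to these vectors. The same holds throughout a small closed ball $N_b$ about $p_b$.

Choose an invertible rational matrix $T$ whose first two columns are $p_0$ and $p_1-p_0$, and whose third is very small. Then take $B$ large. We obtain $T(1,s,t)\in N_b$ whenever the top bit is $b$.

Give each state $q$ a copy $W_q$ of $\mathbb R^3$. Let $K$ have identity diagonal blocks. For each transition $q\to q'$ put $K_{q'q}=K_{qq'}^t=\delta TMT^{-1}$, and let all other blocks vanish.

To each non-halting state $q$ and bit $b$, with successor $q'$, we attach three atoms. Place the $f_j^b$ in $W_q$ and apply Gram-Schmidt, without normalizing, to the vectors $f^b_j-\pi_{W_{q'}}f^b_j$. For the halting state use the $f_j^b$ themselves.

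At $\delta=0$ the spaces $W_q$ are orthogonal, and the atoms in each are the six vectors above. Both $K$ and the atoms depend continuously on $\delta$. By compactness there is a rational $\delta>0$ with the following property. From any $\beta\in N_b\subset W_q$, or any nonzero multiple of it, the greedy schedule selects the three atoms of $(q,b)$ in turn.

For non-halting $q$, these atoms are an orthogonal basis of $\{v-\pi_{W_{q'}}v:v\in W_q\}$, a space orthogonal to $W_{q'}$. So the three steps leave exactly
$$\pi_{W_{q'}}\beta=\delta TMT^{-1}\beta\in W_{q'},$$
which encodes the next configuration. In the halting state they leave zero. If the machine never halts, every step removes a nonzero component. $\square$

A rational positive definite form is a sum of squares of rational linear forms. So these constructions embed isometrically in some $\mathbb Q^{N'}$ with the usual inner product, and we obtain:

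**Corollary 1** *Given a rational starting vector, finite termination is undecidable for each of the following:*

1. *projection onto the farthest of three fixed rational subspaces;*
2. *matching pursuit with a fixed finite dictionary of rational directions;*
3. *the relaxation method that projects onto the farthest half-space, for a fixed feasible system of rational inequalities.*

The third item is the second with each equation $\langle\beta,v\rangle=0$ written as two inequalities.

## 5 Free Schedules

One may instead ask whether some clever order of steps stops. On a path the answer is always yes, so we use a cycle. Crossing an edge and returning will multiply the vector by a positive definite matrix. We therefore need a complicated group generated by such matrices.

We adapt Mihailova's fibre product. For this construction, for HNN extensions, and for the existence of a finitely presented group with undecidable word problem, see [15].

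**Lemma 1** *Some finite set of positive definite matrices in $SL_4(\mathbb Z)$ generates a group $M$ for which membership is undecidable.*

**proof:** Let $\Gamma=\langle y_1,\dots,y_p\mid r_1,\dots,r_l\rangle$ have undecidable word problem. Let $F$ be free on the letters $x_0$ and $x_i,x_i'$ for $1\le i\le p$, and substitute $y_i=x_ix_i'$. Write $g^t$ for the word $g$ read backwards.

Let $G$ be the quotient of $F$ by the relations
$$r_j^t\,a\,r_j=a,\qquad a\text{ a letter or }a=1 .$$
These say that $r_j^t=r_j^{-1}$ and that $r_j$ is central. So if a word $w$ in the $y_i$ is trivial in $\Gamma$, then it commutes with $x_0$ in $G$.

For the converse, impose the stronger relations $r_j=r_j^t=1$. Since $y_i^t=x_i^{-1}y_ix_i$, the result is the free product of $\langle x_0\rangle$ with an HNN extension of $\Gamma*\Gamma^{\mathrm{op}}$. Its stable letter $x_i$ conjugates $y_i$ to its copy in $\Gamma^{\mathrm{op}}$, which has the same order. So $\Gamma$ embeds in the extension, and a word that is nontrivial in $\Gamma$ does not commute with $x_0$. Thus $G$ has undecidable word problem.

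Let $M\subset F\times F$ be generated by the pairs $(a,a)$ and $(r_j^tar_j,a)$. It contains the diagonal, and hence every conjugate of $(r_j^tar_ja^{-1},1)$. So $M$ consists of exactly the pairs whose entries are equal in $G$.

Finally, the positive definite matrices $\left(\begin{smallmatrix}1&j\\ j&1+j^2\end{smallmatrix}\right)$, $j=1,\dots,2p+1$, have pairwise distinct eigendirections. By the ping-pong lemma, sufficiently high powers of them are free generators of a subgroup of $SL_2(\mathbb Z)$. Take these powers as the letters. Reversal becomes transposition, so every generator of $M$ is a positive definite block diagonal matrix. $\square$

To pass from membership to stopping we use a vanishing matrix coefficient. Undecidability of such vanishing for matrix groups is studied in [3].

**Theorem 4** *There are three fixed coordinate subspaces for which it is undecidable, given feasible rational data and a rational $P_0$, whether some schedule stops.*

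**proof:** Given $W\in SL_4(\mathbb Z)$, put $U^t=(I\ \ I)$ and $V^t=(I\ \ {-W})$. Then $g-W=V^t(g\oplus I)U$. Define
$$\rho(g)=\big((g\oplus I)\otimes(g\oplus I)\big)\oplus I_2,$$
$$u=(\mathrm{vec}\,UU^t,\ \tfrac12,\ 0),\qquad v=(\mathrm{vec}\,VV^t,\ 0,\ \tfrac12).$$
The homomorphism $\rho$ preserves transposes and positive definiteness. For $g\in M$,
$$v^t\rho(g)u=\|g-W\|_F^2,\qquad u^t\rho(g)u,\ \ v^t\rho(g)v\in\tfrac14+\mathbb Z. \tag{2}$$

Let $S_1,\dots,S_d$ be the images under $\rho$ of the generators of $M$. Take a cycle with nodes $0,\dots,\ell$ and diagonal blocks
$$I,\ S_1,\ I,\ S_2,\ \dots,\ S_d,\ I,\ \dots,\ I,$$
padded to a length divisible by three. Put $A_{q+1,q}=D_{q+1}$ for $q<\ell$, and close the cycle with $A_{0,\ell}=uv^t$. Start with $\beta=u$ at node $0$.

Ignore nonzero scalars. Away from the closing edge, (1) says that a forward move leaves the vector unchanged, and a backward move multiplies it by $D_q^{-1}D_{q+1}$. So the walker travels freely between identity nodes. An excursion to the node of $S_i$ and back applies $S_i$ if made from the left, and $S_i^{-1}$ if made from the right.

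If $W\in M$, the walker can therefore bring $\rho(W)u$ to node $\ell$. By (2) the closing edge then annihilates it.

Conversely, until it vanishes the vector is always a multiple of $\rho(g)u$ or $\rho(g)v$ for some $g\in M$. It can vanish only on the closing edge. By (2) this requires $g=W$ or $g^t=W$. Since $M$ is closed under transposition, $W\in M$. $\square$

## 6 Cyclic Analysis

On the family $P[\beta]$ a full cycle is a single linear map, and stopping is easily decided. For the cyclic schedule we must use the nonlinearity of the step.

**Proposition 4** *Let $f:\mathbb R^k\to\mathbb R^k$ be a polynomial map with rational coefficients and $f(0)=0$. One can construct rational subspaces, each with the standard normal marginal prescribed, and matrices $P_t\succ0$ for $t\in\mathbb R^k$, such that:*

1. *$P_t$ is rational when $t$ is, and it satisfies all the constraints exactly when $t=0$;*
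2. *one cycle sends $P_t$ to $P_{\mu f(t)}$, where $\mu=\mu(t)>0$.*

**proof:** To *keep* $H$ means to perform the step for $X=H^\perp$. We call $x^tP^{-1}x$ the *exponent*. Let $h_1,\dots,h_r$ be a basis of $H$, and put $\ell_j(x)=h_j^tP^{-1}x$ and $G=(\ell_i(h_j))$. Keeping $H$ produces the exponent
$$\|\pi_Xx\|^2+\ell(x)^tG^{-1}\ell(x). \tag{3}$$

We also use the argument of proposition 2 in the following form. Suppose one orthogonal component of $x$ is standard, and the other is standard noise plus a mean linear in the first. Then keeping a subspace of the second component projects that mean onto the subspace.

Our coordinates are six *base variables* $z_1,\dots,z_4,y_1,y_2$ and a supply of *registers*. We use the same symbols for the coordinate vectors. A state is *clean* if the base variables are standard and, given them, the registers are independent with unit variance. The conditional mean of a register is a linear form in the base variables, called its *content*. A register with content zero is *empty*.

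Registers not involved in an operation are silently added to every $H$. Their conditional law is then preserved, and the other variables evolve as if these registers were absent.

*Transfers.* Given a rational matrix $A$, choose a rational $\delta>0$ and a rational matrix $C$ with $I+A^tA+C^tC=\delta^{-1}I$. Take a source bank of registers, an empty target bank and an empty scratch bank. Keep the subspace $\{(v,Av,Cv)\}$ of their sum, and then keep the target bank. The target now holds $\delta A$ times the old contents of the source, and the other two banks are empty.

*The gate.* Let $z$ be one of $z_1,\dots,z_4$, and call the other three $w_1,w_2,w_3$. Suppose that registers $\rho_1,\rho_2$ hold $2(b(w_1+w_3)+az)$ and $2(bw_2+a'z)$. Keep the span of $\rho_1+y_1,\ \rho_2+y_2$, and then the span of $y_1,y_2$. These registers are emptied, and the base variables have exponent
$$z^2+\|w\|^2+(y_1-b(w_1+w_3)-az)^2+(y_2-bw_2-a'z)^2 .$$
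Next keep the span of $w_1,w_2$. With $c=1+b^2$, equation (3) gives the exponent
$$z^2+w_3^2+y_1^2+y_2^2+(\ell_1^2+\ell_2^2)/c,$$
where
$$\ell_1=cw_1+b^2w_3-by_1+abz,\qquad \ell_2=cw_2-by_2+a'bz .$$

Let $e$ be the vector $w_1-w_3-y_2$. Then $\ell_1(e)=1$ and $\ell_2(e)=b$. So the exponent at $e$ is $3=\|e\|^2$, whatever the value of $b$. Keeping the line of $e$ gives the exponent
$$\|\pi_{e^\perp}x\|^2+(e^tx+\lambda(x))^2/3,\qquad\lambda=(\ell_1+b\ell_2)/c-w_1 .$$
Here $\lambda(e)=0$. So the component along $e$ is standard noise plus the mean $-\lambda e/3$.

Take an empty register $\rho$, keep the line of $e+\rho$, and then keep the line of $\rho$. The state is clean again, and $\rho$ holds $-\lambda/4$. Observe that
$$\lambda=\frac{ab+a'b^2}{1+b^2}\,z+\lambda_0, \tag{4}$$
where the form $\lambda_0$ depends on $b$ alone. We run the gate a second time, on the same base variables but with fresh registers and $a=a'=0$. A later transfer can then subtract $\lambda_0$.

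*The cycle.* A clean state *stores* a vector $s$ if designated registers hold all the forms $s_iz_1,\dots,s_iz_4$ and the rest are empty. Let $P_t$ store $t$.

Suppose the state stores $(\gamma t,\mu s)$, where $\gamma>0$ is a known rational constant and $\mu>0$. Fix an index $j$. One transfer prepares a scaled spare copy of the stored vector, together with inputs to gates. These inputs have $b=\delta\gamma t_j$, and $(a,a')$ equal to $(\delta\mu s_i,0)$, $(0,\delta\mu s_i)$ and $(0,0)$, for every $i$ and every choice of $z$.

Run the gates one after another. By (4) and the identity $1-b^2/c=1/c$, each of the forms $t_iz$, $(\mu/c)s_iz$ and $(\mu/c)t_js_iz$ is now a fixed rational combination of register contents. A second transfer, whose source includes all nonempty registers, therefore stores
$$\big(\gamma't,\ \mu'(s,\ t_js)\big),$$
with $\gamma'>0$ a known constant and $\mu'>0$.

Begin with a transfer that gives $s=t$, and repeat this stage sufficiently often for each $j$. The vector $s$ then contains every monomial of $f$. A final transfer stores a positive multiple of $f(t)$ in the original bank. None of the subspaces used depends on $t$, and in this order they form the cycle.

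The state storing $0$ is standard, so it satisfies every constraint. The second step of the first transfer constrains the original bank jointly with the base variables. So $P_t$ violates it unless $t=0$. $\square$

The *zero problem for polynomial recurrences* is the following. Given a polynomial map $g$, a polynomial $h$ and a point $x$, all over $\mathbb Q$, is $h(g^j(x))=0$ for some $j\ge0$? When $g$ and $h$ are linear this is Skolem's problem [21]. Multiplying by $h$, so that a single zero destroys the state, is a device also used in [20].

**Theorem 5** *The stopping problem for the cyclic schedule on feasible rational instances, with $n$ and $m$ part of the input, and the zero problem for polynomial recurrences are many-one reducible to each other.*

**proof:** Given $g,h,x$, let $D\ge1$ bound the degrees and put
$$f(t_0,t)=t_0^{2D}\,h(t/t_0)\,\big(1,\ g(t/t_0)\big).$$
This is a homogeneous polynomial map. Until it vanishes, $f^j(1,x)$ is a nonzero multiple of $(1,g^j(x))$. So the orbit of $(1,x)$ reaches zero exactly when some $h(g^j(x))$ vanishes.

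Apply proposition 4 and start from $P_{(1,x)}$. By homogeneity, the state after $j$ cycles stores a positive multiple of $f^j(1,x)$. A cyclic run stops exactly when the constraints hold at the end of some cycle, so this is one reduction.

Conversely, a cycle is a rational map whose denominators do not vanish on positive definite matrices. Write the iterate as a matrix divided by a scalar, and clear denominators. This gives a polynomial map $g$ on such pairs, along whose orbit the scalar stays nonzero. Let $h$ be the sum of the squares of the numerators of the constraint violations. $\square$

Taking $g(x)=x-1$ and $h(x)=x$ shows that, even for one fixed list of constraints, the cyclic schedule can stop arbitrarily late.

## 7 Concluding Remarks

Undecidability also limits what can be said about rates. In theorem 3, if the machine runs forever, the KL distance to the limit after $3j$ steps is of order $\delta^{2j}$. The asymptotic contraction factor per step is therefore either $0$ or $\delta^{2/3}$, and no algorithm can tell which. Bounds that hold for all starting points, such as those of [13], are unaffected.

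Our constructions use overlapping subspaces, so they do not cover the diagonal constraints of the MAX CUT relaxation. There proposition 3 shows that, for a graph with at least one edge, stopping is possible for only countably many $\epsilon$. We do not know whether stopping at a given rational $\epsilon$ is decidable. Nor do we know whether three subspaces suffice in theorem 5.

## References

[1] AGMON, S. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6 (1954), 382–392.

[2] BLEKHERMAN, G., SINN, R., AND VELASCO, M. Do sums of squares dream of free resolutions? *SIAM Journal on Applied Algebra and Geometry* 1 (2017), 175–199.

[3] BREUILLARD, E., AND KOCHARYAN, G. Undecidability of the stabilizer and zero-in-the-corner problems for matrix groups. *International Journal of Algebra and Computation* (2024).

[4] COHEN, A., AND NATHANSON, M. B. Sinkhorn limits in finitely many steps. *Linear Algebra and its Applications* 589 (2020).

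[5] CONWAY, J. H. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer, 1987.

[6] COONS, J. I., LANGER, C., AND RUDDY, M. Classical iterative proportional scaling of log-linear models with rational maximum likelihood estimator. *International Journal of Approximate Reasoning* 164 (2024).

[7] DAVIS, G., MALLAT, S., AND AVELLANEDA, M. Adaptive greedy approximations. *Constructive Approximation* 13 (1997), 57–98.

[8] ECKSTEIN, S., AND LAKHAL, A. Exponential convergence of general iterative proportional fitting procedures. arXiv:2502.20264, 2025.

[9] EISENBUD, D., GREEN, M., HULEK, K., AND POPESCU, S. Small schemes and varieties of minimal degree. *American Journal of Mathematics* 128 (2006), 1363–1389.

[10] EISERT, J., MÜLLER, M. P., AND GOGOLIN, C. Quantum measurement occurrence is undecidable. *Physical Review Letters* 108 (2012), 260501.

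[11] GOFFIN, J.-L. The relaxation method for solving systems of linear inequalities. *Mathematics of Operations Research* 5 (1980), 388–414.

[12] GRONE, R., JOHNSON, C. R., SÁ, E. M., AND WOLKOWICZ, H. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58 (1984), 109–124.

[13] GURVITS, L., AND YIANILOS, P. N. The deflation-inflation method for certain semidefinite programming and maximum determinant completion problems. Extended abstract, NEC Research Institute, 1999.

[14] HABERMAN, S. J. *The Analysis of Frequency Data*. University of Chicago Press, 1974.

[15] LYNDON, R. C., AND SCHUPP, P. E. *Combinatorial Group Theory*. Springer, 1977.

[16] MALLAT, S., AND ZHANG, Z. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41 (1993), 3397–3415.

[17] MINSKY, M. L. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

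[18] MOORE, C. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64 (1990), 2354–2357.

[19] MOTZKIN, T. S., AND SCHOENBERG, I. J. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6 (1954), 393–404.

[20] MÜLLNER, J., MOOSBRUGGER, M., AND KOVÁCS, L. Strong invariants are hard: on the hardness of strongest polynomial invariants for (probabilistic) programs. *Proceedings of the ACM on Programming Languages* 8, POPL (2024).

[21] OUAKNINE, J., AND WORRELL, J. On linear recurrence sequences and loop termination. *ACM SIGLOG News* 2, 2 (2015), 4–13.

[22] PATERSON, M. S. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics* 49 (1970), 105–107.

[23] SPEED, T. P., AND KIIVERI, H. T. Gaussian Markov distributions over finite graphs. *Annals of Statistics* 14 (1986), 138–150.
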